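\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Poisson Hypothesis over long horizons for gradually loaded message-switching networks below a universal load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a message-switching network a message keeps its length from link to link, so its service times are fully dependent. Kleinrock's independence assumption, the original form of the Poisson Hypothesis, treats the links as independent queues with Poisson input. We study it in the replica-mean-field version of a first-in-first-out network, made of $M$ randomly interconnected copies. For exponential lengths, we prove that it is exact as $M\to\infty$ on every network whose links have load below $1$, and at most $0.35$ when they lie on a cycle. This bound does not depend on the topology, the capacities or the lengths of the routes. The network starts empty and the traffic must vary slowly, at a pace that depends on the network but not on $M$. The result holds up to time $\exp(M^{1/200})$; it is not a statement about the invariant law. Every phase-type length distribution has a positive threshold of the same kind. The mechanism is phase mixing between messages of different lengths. In contrast, when lengths take finitely many values, at least two, the linearized limit dynamics can be unstable at arbitrarily low load.
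\end{abstract}

\section{Introduction}

\subsection*{Motivation}

A network whose nodes interact through discrete events can rarely be solved exactly. The Poisson Hypothesis makes it tractable by feeding each node with an independent Poisson flow of the right rate. The replica-mean-field construction gives this approximation a precise meaning: one takes $M$ copies of the network, sends each interaction to a random copy, and lets $M$ grow. It was applied to neural networks in \cite{BT}. Its limit was established for fragmentation-interaction-aggregation processes in discrete time in \cite{BDT}, and in continuous time by Davydov \cite{D1,D2}. The theorem of \cite{D2}, which is our starting point, concerns a bounded time interval, and the Poisson flows in its limit have unknown time-dependent rates. Closed formulas need more. These rates must settle at their nominal values, and the finite system must keep following them.

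We address this question in the model for which Kleinrock \cite{K} introduced the hypothesis. Messages of random length travel along fixed routes of first-in-first-out (FIFO) links. Kleinrock proposed to redraw the length of a message at each link. His delay formula follows from this \emph{independence assumption}, whose usual justification is that many streams merge at each link. In the replica limit infinitely many do.

Dobrushin and Sukhov \cite{DS} gave a rigorous analysis of star-shaped message-switching networks. Cycles are harder, because a fluctuation of the rates can return to the link that produced it. For independent service times, the hypothesis was proved for symmetric closed networks in \cite{RS,PRSV}. Rybko, Shlosman and Vladimirov found a closed network with priorities whose limit dynamics oscillates at high load \cite{RSV1}. They also proved the hypothesis for closed and open multiclass networks at low load \cite{RSV2,RSV3}, which is the work closest to ours. There, service times are independent given the classes, and the load threshold depends on the network.

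We obtain a threshold that is the same for all networks, with lengths kept along the routes. Below it the interaction need not be weak: at load $\rho$, a message crossing $h$ links waits at about $\rho h$ of them, and $h$ is arbitrary. The dependence that Kleinrock removed is what controls these interactions. A long message is slow on every link, so a disturbance of a stream is smeared over a time proportional to the distance travelled. The influences of all upstream links then add up to a Riemann sum of one integrable function. This is analogous to Landau damping \cite{MV}. Deducing nonlinear stability from the Laplace transform of a Volterra kernel is also a known strategy; see \cite{MV} and, for mean-field neural models, \cite{Cor}.

The remainder of this section defines the model and states the theorem, which is proved in Section 2. Section 3 shows that its linear part fails at every load for discrete lengths.

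\subsection*{Message-switching networks}

A \emph{network} consists of finitely many links $i$, with capacities $C_i>0$, and finitely many routes $r=(i_1,\dots,i_{|r|})$. A route may repeat a link. Draw an arrow from $j$ to $i$ if $i$ immediately follows $j$ on some route. A link \emph{lies on a cycle} if it belongs to a directed cycle of this graph, loops included. For a vector $\lambda=(\lambda_r)$ of nonnegative rates, the arrival rate and the load of link $i$ are
\[
\alpha_i=\sum_{(r,k):\,i_k=i}\lambda_r,\qquad \rho_i=\alpha_i/C_i .
\]
Lengths have a law $g$ on $(0,\infty)$ with mean $1$. A hat denotes a Laplace transform. Except in Section 3 we make the following assumption.

\begin{assumption}\label{ass}
The law $g$ is of phase type, that is, the law of the absorption time of a finite continuous-time Markov chain.
\end{assumption}

We use only that $g$ has an exponential moment and a density of bounded variation, and that
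\begin{equation}\label{ghat}
|\hat g^{(j)}(p)|\le K(1+|p|)^{-1-j}\qquad(\Re p\ge0,\ j=0,1,2).
\end{equation}

A \emph{traffic profile} is a continuous function $t\mapsto\lambda(t)$ that vanishes for $t\le0$. It is \emph{$\delta$-slow} if $|\lambda_r(t)-\lambda_r(s)|\le\delta$ for all $r$ and $|t-s|\le1$.

\begin{definition}
The $M$-replica network has $M$ copies $(m,i)$ of each link $i$, each a FIFO queue with unlimited buffer. It is empty at time $0$. Messages of route $r$ are born according to a Poisson process of intensity $M\lambda_r(t)$, with lengths of law $g$. A message of length $\ell$ visits the links of its route in order and needs service time $\ell/C_i$ at link $i$. At each hop it joins one of the $M$ copies, chosen uniformly. Births, lengths and choices are independent. Simultaneous arrivals are ordered by birth time.
\end{definition}

Let $V_{m,i}(t)$ be the workload of $(m,i)$, in units of time, and let $\mu^M_{i,t}=M^{-1}\sum_m\delta_{V_{m,i}(t)}$. A message is described by its birth time $s$, its length $\ell$ and its waiting times $w_1,\dots,w_{|r|}$. It reaches its $k$-th link at time $\tau_k$, where
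\begin{equation}\label{tau}
\tau_1=s,\qquad \tau_{k+1}=\tau_k+w_k+\ell/C_{i_k}.
\end{equation}
Let $\Gamma^M_r$ give mass $1/M$ to the point $(s,\ell,w_1,\dots,w_{|r|})$ of each message of route $r$.

For $\rho_i<1$, let $\pi_i=\pi_i^\lambda$ be the stationary workload law of the $M/G/1$ queue with arrival rate $\alpha_i$ and service times $\ell/C_i$. For exponential lengths, $\pi_i((v,\infty))=\rho_ie^{-(C_i-\alpha_i)v}$.

\subsection*{Examples}

\begin{example}
In a tandem, a tree directed towards its root, or a layered switch, no link lies on a cycle. The theorem below then covers all loads less than $1$.
\end{example}

\begin{example}
In a ring or a torus, every link may lie on a cycle. For exponential lengths the theorem covers loads up to $0.35$, however many times the routes wind around and however unequal the capacities are.
\end{example}

\subsection*{The main result}

\begin{theorem}\label{main}
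Under Assumption \ref{ass} there is $\rho_g>0$, depending only on $g$, with the following property. One can take $\rho_g=0.35$ when $g$ is exponential.

Take any network, and a compact set $\Lambda$ of rate vectors for which all links have load less than $1$ and all links lying on a cycle have load at most $\rho_g$. Then there is $\delta>0$ such that the following holds. Let $\lambda^M(\cdot)$ be $\delta$-slow profiles with values in $\Lambda$, let $0\le t_M\le\exp(M^{1/200})$, and suppose that $\lambda^M(t_M+\cdot)$ converges locally uniformly to a constant $\lambda$. With the origin of time moved to $t_M$, as $M\to\infty$:
\begin{enumerate}
\item the marked arrival processes at any fixed finite set of queues $(m,i)$ converge in law to independent Poisson processes with intensities $\alpha_i\,dt\,g(d\ell)$;
\item the workloads $V_{m,i}(0)$ of these queues converge in law to independent variables with laws $\pi_i$;
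\item the length and the successive waiting times of a message become independent: vaguely in probability,
\[
\Gamma^M_r\longrightarrow\lambda_r\,ds\otimes g\otimes\pi_{i_1}\otimes\dots\otimes\pi_{i_{|r|}};
\]
\item the number of messages of route $r$ present at time $0$, divided by $M$, converges in probability to $\lambda_r\sum_k\big(1/C_{i_k}+\int v\,\pi_{i_k}(dv)\big)$.
\end{enumerate}
\end{theorem}

For exponential lengths the last limit is $\lambda_r\sum_k(C_{i_k}-\alpha_{i_k})^{-1}$. This is Kleinrock's delay formula, written through Little's law. The basic case of the theorem is a linear ramp $\lambda(t)=\min(t/T,1)\lambda$, $t\ge0$, with $T$ large and fixed. The conclusions then hold along every sequence $t_M\to\infty$ with $t_M\le\exp(M^{1/200})$.

The theorem does not cover an abrupt start or the invariant law of the finite network, since we do not exclude other regimes far from the Poisson one. In this respect it is weaker than the low-load results cited above. The constants $0.35$ and $1/200$ are not claimed to be optimal.

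\section{Proof of the theorem}

We stop the network when it first deviates from the prediction. Seen from any time up to that one, the network converges along subsequences to a solution of a fixed point problem on the whole time axis. We then show that a solution that has always been close to the constant one is equal to it. Hence the deviation cannot occur.

The letters $K,c$ denote positive constants that may change from line to line. They may depend on $g$, the network and $\Lambda$, but not on $M$, the profile, or the number $\eps$ below. ``With high probability'' means with probability tending to $1$, uniformly over profiles with values in $\Lambda$. We write $d$ for the bounded Lipschitz distance and set $N=\lceil3\exp(M^{1/200})\rceil$. The choice of a replica is revealed only when the message arrives there, its length and earlier history being already known.

\subsection*{Properties of the replica-mean-field process}

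Fix numbers $\gamma_i$ and $H$ with
\[
\max_\Lambda\alpha_i<\gamma_i<C_i,\qquad H>\max_{i,\Lambda}\alpha_i\int(1+\ell)^{10}g(d\ell).
\]
Let $\eps>0$, to be chosen later. Let $T_M$ be the first time $t$ at which, for some link $i$,
\begin{equation}\label{exit}
d\big(\mu^M_{i,t},\pi_i^{\lambda(t)}\big)\ge\eps,\quad\text{or}\quad\sum\ell\ge\gamma_iM,\quad\text{or}\quad\sum(1+\ell)^{10}\ge HM.
\end{equation}
The sums run over arrivals to all copies of $i$ during $(t-1,t]$. By right continuity, \eqref{exit} holds at $T_M$ when $T_M<\infty$.

Let $Z_{m,i}(t)$ be the total length received by $(m,i)$ since the start of the busy period in progress at $t$, and $0$ if the queue is idle. Both the workload and the age of the busy period are at most $Z_{m,i}(t)/C_i$.

\begin{lemma}\label{apriori}
With high probability, the messages born in each interval $(n-1,n]$, $n\le N$, satisfy $\sum(1+\ell)^{20}\le KM$, and for all $t<T_M\wedge N$, $v\ge1$ and $i$,
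\begin{gather}
\#\{m:Z_{m,i}(t)>v\}\le KMv^{-4},\label{Z}\\
\sum_{\text{messages present at $t$, born before $t-v$}}(1+\ell)^{10}\le KM/v.\label{old}
\end{gather}
\end{lemma}

\begin{proof}
With high probability all messages born before $N$ have length at most $M^{1/100}$. The first claim follows from Chernoff's bound for the Poisson sum with lengths so truncated, which fails with probability at most $\exp(-cM^{4/5})$ per interval.

Fix a link, drop its index, and choose $\gamma'\in(\gamma,C)$. Consider a window $(n-u,n]$ with integers $0\le n\le N$ and $u\ge u_0$, where $u_0$ is a large constant. Examine its arrivals in order, and stop just before their total length exceeds $\gamma Mu$. Every arrival of the window that precedes $T_M$ is examined. For a set $S$ of $y$ replicas, let $X_S$ be the total length of the examined messages with $\ell\le\sqrt u$ that go to $S$. Along these messages,
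\[
\exp\Big(\theta X_S-\frac yM\sum(e^{\theta\ell}-1)\Big)
\]
is a supermartingale. Take $\theta=c_1/\sqrt u$, with $c_1\le1$ and $(1+c_1)\gamma<\gamma'$. Then $e^{\theta\ell}-1\le(1+c_1)\theta\ell$, so
\[
\P(X_S\ge\gamma'uy)\le e^{-c\sqrt u\,y}.
\]
Put $U=M^{1/20}$. For $u\le U$, take $y=\lceil Mu^{-4}\rceil\ge M^{4/5}$; there are at most $(eu^4)^y$ sets $S$. For $u>U$, take $y=1$. The resulting bounds, summed over $S$, $u$ and $n$, tend to $0$. Moreover, at most $HMu^{-4}$ arrivals of the window preceding $T_M$ have $\ell>\sqrt u$, and none do if $u>U$.

Call a replica \emph{bad} for the window if it receives more than $\gamma'u$ there before $T_M$. We have shown that, with high probability, every window has at most $KMu^{-4}$ bad replicas, and none if $u>U$.

Let $t<T_M\wedge N$ and $n=\lceil t\rceil$. It suffices to prove \eqref{Z} for large $v$. Choose geometrically increasing integers $u_l$ with $u_1=\lfloor v/\gamma'\rfloor$ and $C(u_l-1)>\gamma'u_{l+1}$. If the current busy period began in $(n-u_{l+1},n-u_l]$, then $Z\ge C(u_l-1)$, so the replica is bad for $(n-u_{l+1},n]$. If it began after $n-u_1$ and $Z>v$, the replica is bad for $(n-u_1,n]$. Summing over $l$ gives \eqref{Z}. It also shows that no workload exceeds $KU$ before $T_M\wedge N$.

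An arrival waits more than $u$ with conditional probability equal to the current fraction of replicas with workload above $u$. Apply Azuma's maximal inequality to the first $HM$ arrivals of each unit interval, for each integer $u\le KU$. With high probability, the number that precede $T_M$ and wait more than $u$ is at most $KMu^{-4}+M^{3/4}\le K'Mu^{-4}$. For larger $u$ it is zero.

A message present at $t$ with age in $(u,2u]$ either has $\ell\ge cu$, or has joined during $[t-2u,t]$ a queue with workload at least $cu$. There are thus at most $KMu^{-3}$ such messages. By Cauchy--Schwarz, their sum of $(1+\ell)^{10}$ is at most $K(Mu^{-3}\cdot Mu)^{1/2}=KM/u$. Summing over $u=2^jv$ gives \eqref{old}.
\end{proof}

\subsection*{Poisson approximation}

Let $A_i$ be a measure on pairs (time, length), finite on bounded time intervals. Feed a link of capacity $C_i$ with a Poisson process of intensity $A_i$, and let $W[s,t]$ be the total length arriving in $[s,t]$. The workload is
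\begin{equation}\label{loynes}
V_i(t)=\sup_{s\le t}\big(W[s,t]/C_i-(t-s)\big).
\end{equation}

\begin{definition}\label{solution}
A solution with rate vector $\lambda$ is a family $(\mu_{i,t})_{t\in\R}$ of probability laws on $[0,\infty)$ with the following property. Set
\begin{equation}\label{Gamma}
\Gamma_r=\lambda_r\,ds\,g(d\ell)\,\mu_{i_1,\tau_1}(dw_1)\cdots\mu_{i_{|r|},\tau_{|r|}}(dw_{|r|}),
\end{equation}
and let $A_i$ be the sum, over $(r,k)$ with $i_k=i$, of the images of $\Gamma_r$ under $(\tau_k,\ell)$. Then $A_i$ is finite on bounded time intervals and $\mu_{i,t}$ is the law of \eqref{loynes}.
\end{definition}

The family $\mu_{i,t}=\pi_i$ is a solution. The kernels in \eqref{Gamma} can be realized by taking
\begin{equation}\label{mono}
w_k=V^{(k)}(\tau_k),\qquad V^{(k)}\text{ independent copies of }V_{i_k}.
\end{equation}
The maps $t\mapsto t+V^{(k)}(t)$ are nondecreasing. So, for fixed $s$ and fixed $V^{(k)}$, the times $\tau_2,\tau_3,\dots$ are \emph{strictly increasing functions of $\ell$}.

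We need three concentration estimates. Move the origin of time to an integer $n\in[0,N]$. Test functions are continuous with compact support. In (b) and (c), number the arrivals to link $i$ as $j=1,2,\dots$, starting from a fixed time early enough that no earlier arrival contributes.

\begin{enumerate}
\item[(a)] For a test function $f(s,\ell)$, consider the centred sum of $f$ over the births of route $r$.
\item[(b)] For a test function $f\ge0$, let $f_j$ be its value at the time and length of arrival $j$, and let $m_j$ be the replica chosen. Put $y_j=1-e^{-f_j}$ and $Y_j=M^{-1}\sum_m\exp(-\sum_{l\le j:\,m_l=m}f_l)$. Then
\begin{equation}\label{Y}
Y_j=(1-y_j/M)Y_{j-1}+\xi_j/M,
\end{equation}
where the $\xi_j$ are martingale differences with $|\xi_j|\le1$.
\item[(c)] Fix $(r,k)$ with $i_k=i$ and a test function $F(s,\ell,w_1,\dots,w_k)$. If arrival $j$ is the $k$-th hop of a message of route $r$, let $\xi'_j$ be the value of $F$ minus its average over $w_k$ under the empirical workload law just before this arrival. Otherwise let $\xi_j'=0$. These are bounded martingale differences.
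\end{enumerate}

By the Chernoff and Azuma inequalities, the sum in (a) and the first $M^{5/4}$ partial sums of $\xi_j$ and $\xi'_j$ are at most $M^{3/4}$ in absolute value, except with probability $K\exp(-cM^{1/4})$, where $K,c$ depend on the test function. So with high probability this holds for all $n\le N$ at once. Fix countable dense families of test functions. Let $\Omega_M$ be the event that the conclusion of Lemma \ref{apriori} holds, and that these bounds hold for the first $J_M$ test functions. If $J_M\to\infty$ slowly enough, $\Omega_M$ has high probability.

\begin{lemma}\label{limit}
Along a sequence $M\to\infty$, take profiles $\lambda^M$, outcomes in $\Omega_M$, and integers $0\le n_M\le2\exp(M^{1/200})$ with $n_M<T_M$. Suppose that $\lambda^M(n_M+\cdot)\to\lambda$ locally uniformly and $T_M-n_M\to T\in[0,\infty]$. Move the origin to $n_M$. Along a subsequence there is a solution with rate vector $\lambda$ such that:
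\begin{enumerate}
\item $\Gamma_r^M\to\Gamma_r$ weakly on each set $\{|s|\le R\}$;
\item the arrival measures $A_i^M$, with mass $1/M$ per arrival, converge to $A_i$ on continuous functions that are $O((1+\ell)^{10})$ and have bounded time support, and $A_i$ has no atom in time;
\item the empirical law of the $M$ arrival processes at link $i$ converges to the Poisson law with intensity $A_i$;
\item $t\mapsto\mu_{i,t}$ is weakly continuous, and $\mu^M_{i,s_M}\to\mu_{i,t}$ whenever $s_M\to t$.
\end{enumerate}
Moreover, for a constant $K_0$ independent of $\eps$, for all $i$ and all $t<T$,
\begin{equation}\label{tail}
\mu_{i,t}((v,\infty))\le K_0v^{-4}\qquad(v>0),
\end{equation}
and $d(\mu_{i,t},\pi_i^\lambda)\le\eps$.
\end{lemma}

\begin{proof}
Allow the $w_k$ to take values in $[0,\infty]$. By (a) and the moment bound on births, a subsequence of $\Gamma_r^M$ converges weakly on each set $\{|s|\le R\}$ to a measure $\Gamma_r$ with $(s,\ell)$-marginal $\lambda_r\,ds\,g(d\ell)$. Define $A_i$ from these limits, discarding infinite arrival times. A message arriving somewhere during $[-R,R]$ was either born in $[-R-v,R]$, or was present at time $-R$ with age above $v$. So \eqref{old} and the moment bound on births give the convergence in item 2. In particular, a bounded window contains $O(M)$ arrivals, and (b) and (c) apply to all of them.

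Solve \eqref{Y} and sum by parts. Since the weights $\prod_{l>j}(1-y_l/M)$ are monotone in $j$, the final value of $Y$ is
\[
\prod_j(1-y_j/M)+O(M^{-1/4})\longrightarrow\exp\Big(-\int(1-e^{-f})\,dA_i\Big).
\]
This is convergence of Laplace functionals, and it proves item 3.

Let $D$ be the countable set of time atoms of the $A_i$, and take $t,-R\notin D$. The workload at $t$ computed from the arrivals in $(-R,t]$ is a continuous function of these arrivals, so its empirical law converges to its Poisson counterpart. It equals the true workload unless the queue is busy throughout $[-R,t]$. By \eqref{Z} at time $t\wedge0$, this concerns at most a fraction $K(R-|t|)^{-4}$ of the replicas. Letting $R\to\infty$, we find that \eqref{loynes} is almost surely finite and that $\mu^M_{i,t}$ converges to its law $\mu_{i,t}$.

Next, $V_i$ is almost surely continuous at $t\notin D$, and each $t+V_{m,i}(t)$ is nondecreasing. By comparison with nearby fixed times, the empirical workload law at any times $s_M\to t$ also converges to $\mu_{i,t}$. This includes the laws seen just before an arrival at $s_M$.

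We prove \eqref{Gamma} by induction along the route. Suppose that under $\Gamma_r$ the waits $w_1,\dots,w_{k-1}$ have the stated kernels and that $\tau_k$ has no atoms. This is true for $k=1$. Then $\tau_k\notin D$ almost everywhere, so we can pass to the limit in (c). It follows that the conditional law of $w_k$ is $\mu_{i_k,\tau_k}$; in particular $w_k<\infty$. By \eqref{mono}, and because $g$ has a density, $\tau_{k+1}$ has no atoms. This completes the induction and shows that $D$ is empty. The last assertions follow from \eqref{Z} and \eqref{exit}.
\end{proof}

\subsection*{Properties of the limit process}

Given a solution, let $a_{r,k,\ell}(I)=\int\P(\tau_k\in I\mid s,\ell)\,ds$. Thus $A_i$ is the sum of the measures $\lambda_ra_{r,k,\ell}(dt)g(d\ell)$ with $i_k=i$, and
\begin{equation}\label{rec}
a_{r,1,\ell}=dt,\qquad a_{r,k+1,\ell}=\delta_{\ell/C_{i_k}}*\int a_{r,k,\ell}(ds)\,\mu_{i_k,s}(\cdot-s).
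\end{equation}
For a family $x=(x_\ell)$ of signed measures on $(-\infty,0]$, and a signed measure $\mu$ on $[0,\infty)$, set
\[
\|x\|=\sup_\ell\sup_{t\le0}|x_\ell|([t-1,t]),\qquad\|\mu\|_*=\int(1+v)^2|\mu|(dv).
\]
Cutting the time axis into unit intervals shows that, for any signed kernel $(q_s)$,
\begin{equation}\label{bil}
\Big\|\int x_\ell(ds)\,q_s(\cdot-s)\Big\|\le K\|x\|\sup_{s\le0}\|q_s\|_* .
\end{equation}

The next lemma turns weak closeness to $\pi_i$ into closeness in norm.

\begin{lemma}\label{compact}
Consider all solutions with $\lambda\in\Lambda$ that satisfy \eqref{tail} for $t\le0$. There is a constant $B$ such that $a_{r,k,\ell}(I)\le|I|+B$ for all of them, all $\ell$, and all intervals $I\subset(-\infty,0]$. Their laws $\mu_{i,t}$, $t\le0$, form a relatively compact set for $\|\cdot\|_*$.
\end{lemma}

\begin{proof}
Births in $I-\ell\sum_{j<k}1/C_{i_j}$ contribute at most $|I|$, and later births contribute nothing. A message born $y$ time units before this interval must wait at least $y$ in total, at links entered before time $0$. By \eqref{tail} this has probability at most $K(1+y)^{-4}$, which is integrable in $y$.

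For compactness, fix $t\le0$ and a function $f$ supported in $(t,\infty)$. By \eqref{mono}, $A_i$ has no atom in time. Decomposing according to the last arrival before $t$ gives
\[
\E f(t+V_i(t))=\sum_{(r,k):\,i_k=i}\lambda_r\int ds\;\E\int\one_{\{\tau_k\le t\}}\,e^{-A_i((\tau_k,t]\times\R_+)}f(\tau_{k+1})\,g(d\ell).
\]
As above, the part with $s<t-R$ has mass at most $KR^{-3}$.

Fix $s\ge t-R$ and the processes in \eqref{mono}. On $[t-R,t]$, the map $u\mapsto u+V^{(j)}(u)$ is piecewise affine with slopes $0$ and $1$. It has at most $2N_j+2$ pieces, where $N_j$ counts the arrivals of $V^{(j)}$ in this interval, and $\E N_j\le K(R+1)$. Each $\tau_j$ is monotone in $\ell$. Hence $\{\ell:\tau_k\le t<\tau_{k+1}\}$ splits into at most $1+\sum_j(2N_j+2)$ intervals, on each of which $\tau_{k+1}$ is affine with slope at least $1/C_i$. The weight in the integral is the density of $g$ times a monotone function bounded by $1$. So each interval contributes a density whose variation is at most $K$.

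Thus, on $(0,\infty)$, the law $\mu_{i,t}$ is within $KR^{-3}$ in total variation of a density whose variation is bounded in terms of $R$ alone. Helly's theorem and \eqref{tail} give relative compactness for $\|\cdot\|_*$. The atom at $0$ is determined by the total mass.
\end{proof}

We now linearize a single link, and drop its index. Add a message of length $\ell$ at time $0$ to the stationary queue, and let $\pi+\Delta_{u,\ell}$ be the law of the workload at time $u\ge0$.

\begin{lemma}\label{response}
We have $\|\Delta_{u,\ell}\|_*\le K(1+\ell)^5(1+u)^{-3}$. Let $\mu_t$ be the workload law for a Poisson input $a_\ell(dt)g(d\ell)$ such that $a_\ell(I)\le\alpha|I|+B'$ for all $\ell$ and all intervals $I\subset(-\infty,0]$. Put $\nu_\ell=a_\ell-\alpha\,dt$. Then, for $t\le0$ and with $K$ depending also on $B'$,
\[
\Big\|\mu_t-\pi-\iint_{s\le t}\Delta_{t-s,\ell}\,\nu_\ell(ds)\,g(d\ell)\Big\|_*\le K\|\nu\|^2 .
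\]
\end{lemma}

\begin{proof}
Choose $c>0$ with $\max_\Lambda\rho<1-c$, and put $Y=\sup_{s\le t}\big(W[s,t]/C-(1-c)(t-s)\big)$. Apply the maximal inequality to the exponential martingale of $W[s,t]$, run backwards in $s$ with a small parameter. It gives $\P(Y>y)\le Ke^{-c'y}$, uniformly over inputs that satisfy the stated bound.

Let $F=f(V(t))$, with $f$ bounded and $|f(v)|\le(1+v)^2$. Let $D_{(s,\ell)}F$ be the change in $F$ when the point $(s,\ell)$ is added. After adding points of total length $L$, the workload is at most $Y+L/C$, and no arrival before $t-(Y+L/C)/c$ affects \eqref{loynes}. Therefore
\begin{align*}
\E|D_{(s,\ell)}F|&\le K(1+\ell)^5(1+t-s)^{-3},\\
\E|D_{(s,\ell)}D_{(s',\ell')}F|&\le K(1+\ell+\ell')^8(1+t-s)^{-3}(1+t-s')^{-3}.
\end{align*}
The first line gives the bound on $\Delta$.

We use the Poisson perturbation formula \cite[Chapter 19]{LP}. If the intensity is $A+u\chi\ge0$ for $0\le u\le1$, with $\chi$ a finite signed measure, and $F$ is bounded, then $\frac{d}{du}\E F=\int\E D_xF\,\chi(dx)$. Apply it twice, with $A=\alpha\,dt\,g(d\ell)$ and with $\chi$ the restriction of $\nu_\ell(ds)g(d\ell)$ to $[t-R,t]$. All the intermediate inputs satisfy the stated bound, so Taylor's formula has a remainder of at most $K\|\nu\|^2$. Let $R\to\infty$, using the tail of $Y$, and take the supremum over $f$.
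\end{proof}

\subsection*{The linearized fixed point equation}

For link $i$ define
\begin{equation}\label{defk}
k_{i,\ell}=\int_0^\infty\Delta_{u,\ell}(\cdot-u)\,du,\qquad h_i(z,\theta)=\int\hat k_{i,\ell}(z)\,e^{-\theta\ell}g(d\ell).
\end{equation}
By Lemma \ref{response}, $k_{i,\ell}$ is a signed measure on $\R_+$ with $\int(1+t)|k_{i,\ell}|(dt)\le K(1+\ell)^5$. For positions $l<k$ on a route, put $L_{lk}=\sum_{n=l}^{k-1}1/C_{i_n}$. The \emph{loop matrix} of the network is
\begin{equation}\label{loop}
G_{ij}(z)=\sum_r\lambda_r\sum_{l<k:\ i_l=j,\ i_k=i}h_i(z,zL_{lk})\prod_{l<n<k}\hat\pi_{i_n}(z),\qquad\Re z\ge0 .
\end{equation}
It describes how a disturbance proportional to $e^{zt}$, created at link $j$, acts on link $i$; see \eqref{volterra} below.

\begin{lemma}\label{mixing}
Let $\Re z\ge0$ and let $\theta$ be a nonnegative multiple of $z$. Then $h_i(z,\theta)$ is continuous in $\rho_i$, and
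\begin{equation}\label{hbound}
|h_i(z,\theta)|\le\frac{K}{1+|\theta|},\qquad|h_i(z,\theta)|\le\frac{|z|}{C_i^2}F_{\rho_i}(|\theta|).
\end{equation}
Here $F_\rho$ is decreasing and depends only on $\rho$ and $g$. There is $\rho_g>0$ such that $\rho\int_0^\infty F_\rho<1$ for $\rho\le\rho_g$. For exponential $g$ one can take $\rho_g=0.35$.
\end{lemma}

\begin{proof}
Measure time in units of $1/C$ and put $\zeta=z/C$. We use three classical facts on the $M/G/1$ queue with arrival rate $\rho$ and service law $g$ \cite{Tak}. Let $\psi(p)=p-\rho(1-\hat g(p))$.
\begin{itemize}
\item The stationary workload has transform $\varphi(p)=(1-\rho)p/\psi(p)$.
\item The busy period has mean $1/(1-\rho)$. If $\beta$ is its transform, then $\eta=\zeta+\rho(1-\beta(\zeta))$ satisfies $\psi(\eta)=\zeta$.
\item From any initial law, $\partial_u\E e^{-pV(u)}=\psi(p)\E e^{-pV(u)}-p\,\P(V(u)=0)$.
\end{itemize}
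Take $\zeta,\rho>0$ first, and let $J(p)=\int_0^\infty e^{-\zeta u}\hat\Delta_{u,\ell}(p)\,du$. The third fact gives
\[
(\zeta-\psi(p))J(p)=\varphi(p)(e^{-p\ell}-1)-p\,b,
\]
where $b$ does not depend on $p$. Setting $p=\eta$ determines $b$, and setting $p=\zeta$ then determines $J(\zeta)=C\hat k_\ell(z)$. With
\[
\Phi(p)=\varphi(p)\frac{\hat g(\theta)-\hat g(\theta+p)}p=-\varphi(p)\int_0^1\hat g'(\theta+up)\,du,
\]
the result is
\begin{equation}\label{hformula}
Ch(z,\theta)=\frac{\zeta\,(\Phi(\eta)-\Phi(\zeta))}{\rho\,(1-\hat g(\zeta))}=\zeta\,\frac{1-\beta(\zeta)}{1-\hat g(\zeta)}\int_0^1\Phi'\big(\zeta+u(\eta-\zeta)\big)\,du .
\end{equation}
The last expression is also valid for $\rho=0$, where a direct computation gives $C\hat k_\ell=\ell e^{-\zeta\ell}-(1-e^{-\zeta\ell})/\zeta$. It extends to $\Re z\ge0$ by analyticity and continuity, with value $0$ at $z=0$. It is continuous in $\rho$, since $\varphi$, $\varphi'$ and $\beta$ are.

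We have $|1-\beta(\zeta)|\le K(1\wedge|\zeta|)$ and $|1-\hat g(\zeta)|\ge c(1\wedge|\zeta|)$. The functions $\varphi$ and $\varphi'$ are bounded. For $p$ on the segment $[\zeta,\eta]$ we have $|p-\zeta|\le2$. As $\theta$ and $\zeta$ lie on the same ray, $|\theta+up|\ge|\theta|-2$ for $0\le u\le1$. By \eqref{ghat}, the two expressions for $\Phi$ now give
\[
|\Phi'(p)|\le\frac{K}{|p|(1+|\theta|)}\quad\text{if }|p|\ge1,\qquad|\Phi'(p)|\le\frac K{1+|\theta|^2}.
\]
This proves \eqref{hbound} with $F_\rho(x)=K/(1+x^2)$. For $\rho\le1/2$ this constant depends only on $g$, so $\rho_g$ exists.

Let $g$ be exponential and put $\sigma=1+\theta$. Then
\[
\varphi(p)=\frac{(1-\rho)(1+p)}{1-\rho+p},\qquad\Phi(p)=\frac{\varphi(p)}{\sigma(\sigma+p)},\qquad\eta-\zeta=\frac{\rho\zeta}{1-\rho+\eta},
\]
and \eqref{hformula} becomes
\[
Ch(z,\theta)=-\frac{\zeta\,\varphi(\zeta)}{(1-\rho+\eta)\,\sigma(\sigma+\eta)}\left(\frac{1+\zeta}{\sigma+\zeta}+\frac\rho{1-\rho+\eta}\right).
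\]
We have $\Re\eta\ge\Re\zeta$ and $\Im\zeta=(1-\rho|1+\eta|^{-2})\Im\eta$. So $\theta$, $\zeta$ and $\eta-\zeta$ lie in the same closed quadrant of the right half-plane. Consequently
\[
\min(|\sigma+\eta|,|\sigma+\zeta|)\ge|\sigma|\ge\sqrt{1+|\theta|^2},\qquad|1-\rho+\eta|\ge(1-\rho)|1+\zeta|\ge1-\rho .
\]
Since $|\varphi|\le1$, we may take
\[
F_\rho(x)=\frac1{(1-\rho)(1+x^2)^{3/2}}+\frac\rho{(1-\rho)^2(1+x^2)} .
\]
Then
\[
\rho\int_0^\infty F_\rho=\frac\rho{1-\rho}+\frac\pi2\Big(\frac\rho{1-\rho}\Big)^2,
\]
which increases with $\rho$ and is less than $0.994$ at $\rho=0.35$.
\end{proof}

The next proposition is the only place where the bound $\rho_g$ is used.

\begin{proposition}\label{spectral}
For $\lambda\in\Lambda$ and $\Re z\ge0$, we have $\det(I-G(z))\ne0$.
\end{proposition}

\begin{proof}
Fix a route and a position $k$ with $i_k=i$. As $l$ decreases from $k-1$ to $1$, the numbers $|z|L_{lk}$ are the partial sums of the steps $|z|/C_{i_l}$. Since $F_{\rho_i}$ is decreasing,
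\[
\sum_{l<k}\frac{|z|}{C_{i_l}}F_{\rho_i}(|z|L_{lk})\le\int_0^\infty F_{\rho_i},
\]
whatever the length of the route and the capacities along it. Using \eqref{hbound} and $|\hat\pi|\le1$, we obtain
\begin{equation}\label{row}
\sum_j|G_{ij}(z)|\frac{C_i}{C_j}\le\sum_{(r,k):\,i_k=i}\frac{\lambda_r}{C_i}\int_0^\infty F_{\rho_i}=\rho_i\int_0^\infty F_{\rho_i}.
\end{equation}
The entry $G_{ij}$ vanishes unless a directed path of positive length leads from $j$ to $i$. So $G$ is block triangular along the strongly connected components. A link on no cycle gives a zero diagonal block. Every other diagonal block has spectral radius less than $1$, by \eqref{row}.
\end{proof}

\subsection*{Local uniqueness of the fixed point}

\begin{proposition}\label{unique}
There is $\eps>0$ with the following property. If a solution with $\lambda\in\Lambda$ satisfies \eqref{tail} and $d(\mu_{i,t},\pi_i^\lambda)\le\eps$ for all $i$ and all $t\le0$, then $\mu_{i,t}=\pi_i^\lambda$ for $t\le0$, and $A_i=\alpha_i\,dt\,g(d\ell)$ on $(-\infty,0]$.
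\end{proposition}

\begin{proof}
The matrix $G$ is the Laplace transform of a matrix $\mathsf G_\lambda$ of signed measures on $\R_+$, with $\int(1+t)|\mathsf G_\lambda|(dt)\le K$. By Lemma \ref{mixing}, $G(\ii\omega)$ is continuous in $\lambda$ and bounded by $K/(1+|\omega|)$. By Plancherel's theorem, $\mathsf G_\lambda$ has a density that depends continuously on $\lambda$ in $L^2$. The moment bound then gives continuity in $L^1$.

We use the Paley--Wiener theorem \cite[Chapter 2, Theorem 4.1]{GLS}. If $\mathsf G\in L^1(\R_+)$ is matrix valued and $\det(I-\hat{\mathsf G}(z))\ne0$ for $\Re z\ge0$, there is $\mathsf R\in L^1(\R_+)$ with $\mathsf R=\mathsf G+\mathsf R*\mathsf G=\mathsf G+\mathsf G*\mathsf R$. It applies by Proposition \ref{spectral}. Inversion is continuous in a Banach algebra and $\Lambda$ is compact, so $\sup_\Lambda\|\mathsf R_\lambda\|_{L^1}<\infty$.

Work on $(-\infty,0]$. Put $x_{r,k,\ell}=a_{r,k,\ell}-dt$ and $X=\max_{r,k}\|x_{r,k}\|$. By Lemma \ref{compact}, $X\le K$. Define
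\[
b_i=\sum_{(r,k):\,i_k=i}\lambda_r\int k_{i,\ell}*x_{r,k,\ell}\;g(d\ell).
\]
Lemma \ref{response} applies at every link, by Lemma \ref{compact}. Insert its expansion in \eqref{rec} and use \eqref{bil}. We get $x_{r,1,\ell}=0$ and
\begin{equation}\label{linrec}
x_{r,k+1,\ell}=\delta_{\ell/C_{i_k}}*\big(\pi_{i_k}*x_{r,k,\ell}+b_{i_k}+e_{r,k,\ell}\big),\qquad\|e_{r,k}\|\le KX^2 .
\end{equation}
Solve this recursion along each route and substitute in the definition of $b$. By \eqref{loop},
\begin{equation}\label{volterra}
b=\mathsf G_\lambda*b+f,\qquad\|f\|\le KX^2 .
\end{equation}
As $\|b\|<\infty$, we may convolve with $\mathsf R_\lambda$, which gives $b=f+\mathsf R_\lambda*f$. Hence $\|b\|\le KX^2$, and \eqref{linrec} yields $X\le K_1X^2$ for a constant $K_1$.

It remains to make $X$ small. The laws in Lemma \ref{compact}, together with the $\pi_i^\lambda$, $\lambda\in\Lambda$, lie in a $\|\cdot\|_*$-compact set; for the latter, apply that lemma to the constant solutions, with a larger $K_0$. On a compact set, the identity map from $d$ to $\|\cdot\|_*$ is uniformly continuous. So $\sup_{i,\,t\le0}\|\mu_{i,t}-\pi_i\|_*$ is as small as we wish when $\eps$ is small. By \eqref{rec} and \eqref{bil}, $X$ is at most $K$ times this supremum. Choose $\eps$ so that $X<1/K_1$. Then $X=0$, which is the claim.
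\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\eps$ from Proposition \ref{unique}. This is legitimate because $K_0$ does not depend on $\eps$. We claim that there are $\delta>0$ and $M_0$ such that, for $M\ge M_0$ and every $\delta$-slow profile with values in $\Lambda$,
\begin{equation}\label{noexit}
T_M>2\exp(M^{1/200})\quad\text{on }\Omega_M .
\end{equation}

Suppose not. Along a sequence $M\to\infty$ we then have $\delta_M$-slow profiles, with $\delta_M\to0$, and outcomes in $\Omega_M$ that violate \eqref{noexit}. Put $n_M=\lceil T_M\rceil-1$. Along a subsequence, $\lambda^M(n_M+\cdot)$ converges locally uniformly to a constant $\lambda\in\Lambda$, and $T_M-n_M\to T\in[0,1]$. Take the solution given by Lemma \ref{limit}. Proposition \ref{unique}, translated to any time before $T$, shows that it is the constant solution on $(-\infty,T)$. By items 2 and 4 of Lemma \ref{limit}, the three quantities in \eqref{exit} at time $T_M$, the sums being divided by $M$, converge to
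\[
0,\qquad\alpha_i,\qquad\alpha_i\int(1+\ell)^{10}g(d\ell).
\]
These are strictly below $\eps$, $\gamma_i$ and $H$. This contradicts the definition of $T_M$ and proves \eqref{noexit}.

Now take $\lambda^M$ and $t_M$ as in the theorem, any outcomes in $\Omega_M$, and $n_M=\lfloor t_M\rfloor$. By \eqref{noexit}, Lemma \ref{limit} applies with $T=\infty$. By Proposition \ref{unique}, every subsequential limit is the constant solution on all of $\R$. This solution is invariant under the remaining bounded shift $t_M-n_M$. Since $\P(\Omega_M)\to1$, the convergences of Lemma \ref{limit} hold in probability along the whole sequence.

This proves statement 3. Statement 4 follows by evaluating $\Gamma^M_r$ on $\{-v\le s\le0<\tau_{|r|+1}\}$ and letting $v\to\infty$ with the help of \eqref{old}. Finally, the law of the network is invariant under separate permutations of the copies of each link. For such families, convergence in probability of the empirical laws to deterministic limits implies that finitely many coordinates converge to independent variables with these laws; see \cite[Proposition 2.2]{Szn} for the argument. This gives statements 1 and 2.
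\end{proof}

\section{Role of the length distribution: the example of finitely many packet sizes}

Proposition \ref{spectral} rests on the decay of $\hat g$ along the imaginary axis. We show that it has no analogue for discrete lengths. Lemma \ref{response} and the definitions \eqref{defk} and \eqref{loop} need only an exponential moment, so they remain valid. A zero of $\det(I-G(z))$ with $\Re z>0$ gives an exponentially growing solution of the linearized dynamics, that is, of \eqref{linrec} with $e=0$. The following statement concerns these linearized dynamics only.

\begin{proposition}
Let $g$ have finite support with at least two points, and let $0<\rho<1$. There are a network and a rate vector, with all loads at most $\rho$, such that $\det(I-G(z))=0$ for some $z$ with $\Re z>0$.
\end{proposition}

\begin{proof}
We work in the finite-dimensional space of complex functions of $\ell$, with the supremum norm. Put $m_2=\int\ell^2dg$. The measure $k_\ell$ has mass zero, so $\hat k_\ell(z)=-z\kappa(\ell)+o(z)$ as $z\to0$, where $\kappa(\ell)=\iint v\,\Delta_{u,\ell}(dv)\,du$. For a constant input $a(\ell)\,dt\,g(d\ell)$, the Pollaczek--Khinchine formula gives the mean workload $\int\ell^2a\,dg\,/\,\big(2C(C-\int\ell a\,dg)\big)$. Differentiating it and comparing with Lemma \ref{response}, we find
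\[
\kappa(\ell)=\frac{\ell^2}{2C(C-\alpha)}+\frac{\alpha m_2\,\ell}{2C(C-\alpha)^2}>0 .
\]

Consider a link of capacity $C\ge1/\rho$, used once by a single route of rate $1$. By \eqref{linrec}, it maps a disturbance $x(\ell)e^{zt}dt$ to $(T_C(z)x)(\ell)e^{zt}dt$, where
\[
T_C(z)x=e^{-z\ell/C}\Big(\hat\pi(z)x+\int\hat k_{\ell'}(z)x(\ell')g(d\ell')\Big).
\]
Let $D$ be multiplication by $\ell$, and let $Px=(\int\ell x\,dg)\one$ and $Qx=(\int\ell^2x\,dg)\one$. Then $T_C(z)=I-(z/C)(B_C+c_CI)+o(z)$, with $c_C$ real and
\[
B_C=D+\frac Q{2(C-1)}+\frac{m_2P}{2(C-1)^2}.
\]
So, as $\omega\downarrow0$, a line of $\lfloor\theta C/\omega\rfloor$ such links acts at $z=\ii\omega$ as $e^{-\ii\theta B_C}+o(1)$, up to a scalar of modulus one.

Let $\mathcal S$ be the closed semigroup generated by these scalars and by the matrices $e^{-\ii\theta B_C}$, with $\theta\ge0$ and $C\ge1/\rho$. Each $B_C$ is self-adjoint in $L^2(\kappa\,dg)$, for its own $\kappa$. Hence $e^{-\ii\theta B_C}$ is almost periodic in $\theta$, and its inverse lies in $\mathcal S$. All determinants have modulus one, so $\mathcal S$ is a closed matrix group. Its Lie algebra contains every $\ii B_C$, and therefore contains $\ii D$, $\ii P$ and $\ii Q$.

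The matrix $Q-m_2P$ has square zero. Thus, for all real $s$ and $\theta$, the group contains $S=(I+\ii s(Q-m_2P))e^{-\ii\theta D}$. Explicitly,
\[
Sx=e^{-\ii\theta\ell}x+\ii s\,\chi(x)\one,\qquad\chi(x)=\int\ell(\ell-m_2)e^{-\ii\theta\ell}x\,dg .
\]
Since $g$ has at least two atoms, we can fix $\theta$ with $\chi(\one)\ne0$. Choose $\eps'\in(0,1/2]$ such that $|\chi(\one+y)|\ge|\chi(\one)|/2$ for $\|y\|_\infty\le\eps'$. For large $s$, every matrix within distance $1$ of $S$ maps the cone $\{a(\one+y):a\in\mathbb C,\ \|y\|_\infty\le\eps'\}$ into itself, and multiplies $|a|$ by at least $2$. For every small $\omega$, some line of links realizes such a matrix at $z=\ii\omega$, up to a scalar of modulus one.

Call a \emph{gate} a link with capacity $C_0=2/\rho$ and arrival rate $2$, and denote its kernel by $k_{0,\ell}$. Fix $\omega$ so small that, in addition, $e^{-\ii\omega\ell/C_0}$ lies in the cone and $|\int\hat k_{0,\ell}(\ii\omega)(1+y)\,dg|\ge c\omega$ for $\|y\|_\infty\le\eps'$. Repeat the line many times, let $T(z)$ be the matrix of the resulting long line, and set
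\[
\gamma(z)=\int\hat k_{0,\ell}(z)\,\big(T(z)e^{-z\,\cdot/C_0}\big)(\ell)\,g(d\ell).
\]
With enough repetitions, $|\gamma(\ii\omega)|>1$. The function $\gamma$ is analytic for $\Re z>0$, is continuous up to the imaginary axis, and tends to $0$ as $z\to+\infty$. Its image of the open half-plane is therefore open and connected, and meets the unit circle. So $\gamma(z_0)^n=1$ for some $z_0$ with $\Re z_0>0$ and some $n\ge2$.

Take $n$ gates indexed modulo $n$, and $n$ routes of rate $1$. Route $j$ crosses gate $j$, then its own copy of the long line, then gate $j+1$. All loads are at most $\rho$. Put $b=\gamma(z_0)^j$ at gate $j$, and determine $b$ along each line from \eqref{linrec} with $e=0$. This gives a nonzero vector with $b=G(z_0)b$.
\end{proof}

\end{document}
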